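# Exact error rates of the bias-corrected kernel support vector machine for extremely imbalanced high-dimensional data

Claude

*Autonomous unpublished manuscript*

**Abstract** The bias-corrected support vector machine (BC-SVM) of Nakayama, Yata and Aoshima (2020) is known to be consistent when every entry of the Gram matrix concentrates, a requirement that tightens as the sample grows. For an arbitrary kernel, we weaken the requirement on the Gram matrix to concentration of row averages. For the linear, Gaussian and Laplace kernels, we then determine both misclassification rates up to $o(1)$. The populations may be non-Gaussian with unequal covariance matrices, and the majority sample may outgrow every power of the dimension. The formula reveals a second bias, which survives the correction, and it gives a necessary and sufficient condition for consistency. Finally, we give an explicit data-driven scale parameter at which the second bias vanishes.

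**Keywords** Data piling · HDLSS · Imbalanced data · Phase transition · Scale parameter

## 1 Introduction

In high-dimension, low-sample-size (HDLSS) classification, often only one class is scarce. Let $\Pi_1$ and $\Pi_2$ be $d$-variate populations with means $\mu_i$ and covariance matrices $\Sigma_i$. We observe independent random samples of sizes $2\le n_1\le n_2$, put $N=n_1+n_2$, and wish to classify a further independent observation $x_0$. Let $e(i)$ be the probability, over the samples and $x_0$, that $x_0\in\Pi_i$ is misclassified. A classifier is *consistent* if $e(1)+e(2)\to0$. All limits are taken as $d\to\infty$. The sample sizes may be fixed or growing, and we do not assume $N=o(d)$. We write $\log_+x=\max(\log x,0)$ and

$$m=\|\mu_1-\mu_2\|^2,\quad \tau_i=\operatorname{tr}\Sigma_i,\quad T_{ij}=\operatorname{tr}(\Sigma_i\Sigma_j),\quad T=\max_iT_{ii},\quad \lambda=\max_i\lambda_{\max}(\Sigma_i).\tag{1}$$

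Hall et al. (2005) identified the bias of the linear SVM for HDLSS data. Chan and Hall (2009) and Aoshima and Yata (2014) studied scale-adjusted and distance-based rules, and Nakayama et al. (2017) gave a bias-corrected linear SVM. Nakayama et al. (2020), hereafter NYA, extended this correction to general kernels. Their Theorem 2 proves consistency under entrywise concentration of the Gram matrix, and it is the result that we improve. Nakayama (2021, 2022) studied imbalanced data further, and Nakayama (2026a, b) treated strong spikes and outliers.

Cao et al. (2021) and Kondo (2025) bounded the error of linear maximum margin rules in overparameterized models. For $N$ proportional to $d$, Huang (2017), Kammoun and Alouini (2021) and Lyu et al. (2025) obtained exact errors of linear SVMs, and Liao and Couillet (2019) did so for the least squares kernel SVM. For imbalanced isotropic Gaussian classes, Lyu et al. (2025) also found the critical exponent of the signal for a linear SVM with suitably rebalanced margins; see also Mor and Carmon (2025). The second bias found below has two precursors for linear rules: the rectified normal law of training margins in Lyu et al. (2025), and the extreme-value shift of the intercept in Chaudhuri et al. (2023). To our knowledge, neither exact error rates nor a necessary and sufficient condition was available for the BC-SVM with growing samples.

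As an illustration, take $\Pi_i=N_d(\mu_i,I_d)$ with $n_1(\log N)^5=o(d)$, and let $\gamma$ be the scale of the Gaussian kernel.

| Kernel | Condition for consistency | Status |
|---|---|---|
| Linear, or $\gamma\asymp d$ | $m/\sqrt{n_2d}\to\infty$, with $m=O(d)$ | Sufficient (NYA) |
| Linear, or $\gamma\asymp d$ | $m\sqrt{n_1/d}-\{8\log_+(n_2/\sqrt{n_1d})\}^{1/2}\to\infty$ | Necessary and sufficient (Corollary 1) |
| $\gamma=2d/\log(N/n_1)$ | $m\sqrt{n_1/d}\to\infty$ | Necessary and sufficient (Corollary 2) |

Throughout, the classifier is exactly the hard-margin BC-SVM of NYA. In Sect. 2, we prove a consistency theorem for general kernels that contains theirs. In Sect. 3, we apply it to the linear and Gaussian kernels and give our main result, the exact error rates. In Sect. 4, we choose the scale parameter, and in Sect. 5 we work out an example. The Laplace kernel is treated in Appendix A, and all proofs are in Appendix B.

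## 2 BC-SVM with a general kernel

### 2.1 Setup

Index the training observations by $a\in I=I_1\cup I_2$, and let $c(a)$ be the class of $x_a$, also for $a=0$. For a positive semidefinite kernel $k$, put $K=(k(x_a,x_b))_{a,b\in I}$ and $k_0=(k(x_0,x_b))_{b\in I}$. Let $u_i\in\mathbb R^N$ be the uniform probability vector on $I_i$, and put $u=u_2-u_1$. For an $N\times N$ matrix $A$, let $\bar A_i$ be the mean of $A_{ab}$ over distinct $a,b\in I_i$.

Let $\mathcal P$ be the set of vectors $p=p_2-p_1$, where $p_i$ is a probability vector on $I_i$. Let $\hat p$ minimize $p^{\mathrm T}Kp$ over $\mathcal P$, with minimum $D$. The hard-margin SVM exists exactly when $D>0$, and its nearest-point form (Bennett and Bredensteiner 2000) is

$$\hat y(x_0)=\frac2D\,\hat p^{\mathrm T}\{k_0-K(\hat p_1+\hat p_2)/2\}.\tag{2}$$

We count the event $D=0$ as an error. Let $\hat\eta_i=n_i(u_i^{\mathrm T}Ku_i-\bar K_i)\ge0$, which is the trace of the sample covariance in the feature space. Put

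$$\hat\Delta_*=u^{\mathrm T}Ku,\qquad \hat\Delta=\hat\Delta_*-\hat\eta_1/n_1-\hat\eta_2/n_2,\qquad \hat\delta=\hat\eta_1/n_1-\hat\eta_2/n_2 .$$

The BC-SVM chooses $\Pi_1$ if and only if

$$\hat y_{BC}(x_0)=\hat y(x_0)-\hat\delta/\hat\Delta_*<0.\tag{3}$$

### 2.2 Consistency from row averages

For $a\in I\cup\{0\}$ and $b\in I$, write

$$k(x_a,x_b)=\kappa_{c(a)c(b)}+\eta_{c(b)}1\{a=b\}+f_a+f_b+E_{ab}.\tag{4}$$

The constants $\kappa_{ij}=\kappa_{ji}$ and $\eta_i\ge0$ and the random variables $f_a$ may be chosen freely, and $E_{ab}$ is the remainder. Put $E=(E_{ab})_{a,b\in I}$, $E_0=(E_{0b})_{b\in I}$ and

$$\Delta=\kappa_{11}+\kappa_{22}-2\kappa_{12},\qquad \rho=\rho(E)=\max_{i=1,2}\max\{\|Eu_i\|_\infty,|\bar E_i|\}.$$

Let $q=\hat p-u=q_1+q_2$, where $q_i$ is supported on $I_i$, and define

$$r_i=-q_i^{\mathrm T}K\hat p,\qquad \pi_i=\{1+(-1)^i\hat\delta/\hat\Delta_*\}/2,\qquad u_\pi=\pi_1u_1+\pi_2u_2 .$$

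Then $2r_i/D$ is the mean excess of the training margins of class $i$ over $1$. It vanishes under data piling, that is, when all observations lie on the margins.

**Lemma 1** *For every sample, $r_i\ge0$ and*

$$r_1+r_2+q^{\mathrm T}Kq\le8\rho,\qquad D\ge\hat\Delta_*-16\rho,\tag{5}$$

$$|\hat\Delta-\Delta|\le4\rho,\qquad |\hat\eta_i-\eta_i|/n_i\le2\rho.\tag{6}$$

*If $D>0$ and $x_0\in\Pi_i$, then*

$$\frac D2\hat y_{BC}(x_0)=(-1)^i\frac\Delta2+\hat p^{\mathrm T}E_0+\frac{\bar E_1-\bar E_2}2-q^{\mathrm T}Eu_\pi+\pi_2r_2-\pi_1r_1.\tag{7}$$

We consider the following conditions, for $x_0$ from either population.

(B-i) $\Delta>0$ and $\rho=o_P(\Delta)$.

(B-ii) $p^{\mathrm T}E_0=o_P(\Delta)$ whenever $p\in\mathcal P$ is a function of the training sample satisfying $(p-u)^{\mathrm T}K(p-u)\le\Delta$.

**Theorem 1** *Under (B-i) and (B-ii), the BC-SVM is consistent.*

The hypotheses of Theorem 2 of NYA, which are used there uniformly in the indices, say that $\max_{a,b}|E_{ab}|=o_P(\Delta)$ with $f_a=0$. They imply (B-i) and (B-ii). In Theorem 1, individual entries may fluctuate on a scale much larger than $\Delta$.

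## 3 Error rates for the linear and Gaussian kernels

### 3.1 Models and kernels

Let $x_a=\mu_i+\Gamma_iz_a$ when $c(a)=i$, where $\Gamma_i\Gamma_i^{\mathrm T}=\Sigma_i$ and $z_a$ has mean zero and identity covariance matrix. We use one of two assumptions on its entries $z_l$.

(M-i) They are independent, and $\mathbb E\exp(z_l^2/L^2)\le2$ for a fixed $L$.

(M-ii) Their fourth moments are uniformly bounded, and $\mathbb E(z_r^2z_s^2)=1$ and $\mathbb E(z_rz_sz_tz_w)=0$ for $r\ne s,t,w$.

The second is the moment assumption of NYA. Multiplying the kernel by a positive constant does not change (3), so we normalize the Gaussian kernel as

$$k(x,x')=\frac\gamma2\,e^{(\tau_1+\tau_2)/\gamma}\exp(-\|x-x'\|^2/\gamma).\tag{8}$$

We take $\kappa_{ii}=(\gamma/2)e^{(\tau_{3-i}-\tau_i)/\gamma}$ and $\kappa_{12}=(\gamma/2)e^{-m/\gamma}$, with

$$\Delta=\gamma\Big\{\cosh\frac{\tau_1-\tau_2}\gamma-e^{-m/\gamma}\Big\},\qquad \eta_i=\gamma e^{\tau_{3-i}/\gamma}\sinh\frac{\tau_i}\gamma\ \ge\tau_i.\tag{9}$$

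The value $\gamma=\infty$ stands for the linear kernel, for which $\kappa_{ij}=\mu_i^{\mathrm T}\mu_j$, $\Delta=m$ and $\eta_i=\tau_i$.

### 3.2 Consistency for arbitrary sample sizes

**Theorem 2** *Let $\gamma\in(0,\infty]$. The BC-SVM is consistent in each of the following cases.*

*(i) (M-i) holds and*

$$(T\log N/n_1)^{1/2}+(\lambda+T/\gamma)\log N=o(\min\{\Delta,\gamma\}).\tag{10}$$

*(ii) (M-ii) holds and*

$$(T\sqrt N/n_1)^{1/2}+\lambda\sqrt N+NT/\gamma=o(\min\{\Delta,\gamma\}).\tag{11}$$

When $T_{11}\asymp T_{22}$, Corollaries 3 and 5 of NYA require $(NT)^{1/2}=o(\min\{\Delta,\gamma\})$, which implies both (10) and (11). For example, if $T\asymp\Delta\asymp\gamma\asymp d$ and $\lambda=O(1)$, their condition is $N=o(d)$, whereas (10) is $\log N=o(d)$.

### 3.3 Exact error rates

We assume the following.

(C-i) $\tau_1\asymp\tau_2$ and $T_{12}\asymp T>0$.

(C-ii) $n_1(\log N)^3(\lambda^2/T+T/\gamma^2)\to0$.

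If the eigenvalues are bounded away from $0$ and $\infty$ and $\liminf\gamma/d>0$, these reduce to $n_1(\log N)^3=o(d)$. They exclude strong spikes and a minority sample of size comparable to $d$, but they place no restriction on the signal $\Delta$. Put

$$\sigma=\Big(\frac{T_{12}}{n_1}\Big)^{1/2},\qquad s=\frac{n_2\sigma}{\eta_2},\qquad \nu_i^2=\sum_{j=1}^2\Big\{\frac{T_{ij}}{n_j}+\frac{T_{jj}}{2n_j(n_j-1)}\Big\}.\tag{12}$$

Let $G$ be standard normal with distribution function $\Phi$, and define

$$\Psi(t)=\mathbb E(G-t)_+,\qquad H(s)=\Psi^{-1}(1/s)+1/s .$$

Since $t+\Psi(t)=\Psi(-t)$, the function $H$ is positive and increasing, with $H(0+)=0$. Since $\Psi(t)\sim\Phi'(t)/t^2$ as $t\to\infty$, the difference $H(s)-(2\log_+s)^{1/2}$ is bounded.

**Theorem 3** *Assume (M-i), (C-i) and (C-ii), with $\gamma\in(0,\infty]$. Then the BC-SVM satisfies*

$$e(1)=\Phi\Big(-\frac{\Delta/2-\sigma H(s)}{\nu_1}\Big)+o(1),\qquad e(2)=\Phi\Big(-\frac{\Delta/2+\sigma H(s)}{\nu_2}\Big)+o(1).\tag{13}$$

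We call $\sigma H(s)$ the *second bias*. It comes from the term $r_2$ in (7). When $s$ does not tend to zero, the majority class no longer piles on its margin, and the correction in (3) is too small.

**Corollary 1** *Under the assumptions of Theorem 3, put*

$$\Lambda=\frac\Delta{2\sigma}-(2\log_+s)^{1/2}.$$

*The BC-SVM is consistent if and only if $\Lambda\to\infty$. If $\Lambda\to-\infty$, then $e(1)\to1$ and $e(2)\to0$.*

## 4 Choosing γ for imbalanced data

The quantity $\eta_2$ grows exponentially in $1/\gamma$, while $\sigma$ and $\nu_i$ do not depend on $\gamma$. A moderately narrow kernel can therefore remove the second bias without increasing the variance. With $S_2$ the sample covariance matrix of the majority class, define

$$\gamma_\star=\frac{2\tau_2}{\log(N/n_1)},\qquad \hat\gamma_\star=\frac{2\operatorname{tr}S_2}{\log(N/n_1)}.\tag{14}$$

At this scale, the typical value of $\exp(-\|x-x'\|^2/\gamma)$ within the majority class equals the minority fraction $n_1/N$.

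**Corollary 2** *Under the assumptions of Theorem 3, if $\gamma\le\gamma_\star$, then*

$$e(i)=\Phi\{-\Delta/(2\nu_i)\}+o(1),\qquad i=1,2.\tag{15}$$

*The BC-SVM is then consistent if and only if $n_1\Delta^2/T\to\infty$, and in particular whenever $n_1m^2/T\to\infty$. If $\gamma_\star$ satisfies (C-ii), the same conclusions hold for the BC-SVM trained with $\hat\gamma_\star$, where $\Delta$ is evaluated at $\gamma_\star$.*

Since $T\le\lambda\max_i\tau_i$, the scale $\gamma_\star$ satisfies (C-ii) whenever (C-i) holds and $n_1(\log N)^5\lambda^2/T\to0$.

**Remark 1** The variance $\nu_i^2$ is the one found by Aoshima and Yata (2014) for their distance-based classifier, whose limiting error is $\Phi\{-m/(2\nu_i)\}$. When $\Delta=O(\sigma)$, (9) gives $\Delta=m+(\tau_1-\tau_2)^2/(2\gamma)+o(\sigma)$. Thus (15) is asymptotically never larger, and it benefits from a difference of traces.

## 5 Performance in an example

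Let $\Sigma_1=\Sigma_2=I_d$ under (M-i). Fix $n_1$, and take $n_2=\lfloor d^\alpha\rfloor$ with $\alpha>1/2$ and $m^2=b\,d\log d/n_1$ with $b>0$.

For the linear kernel, and for the Gaussian kernel with $\liminf\gamma/d>0$, we have $\log s=(\alpha-1/2)\log d+O(1)$. By Corollary 1, the BC-SVM is consistent if $b>8\alpha-4$, while $e(1)\to1$ if $b<8\alpha-4$. For $\alpha<1$, this failure occurs with $N=o(d)$.

For $\gamma=2d/(\theta\log d)$ with fixed $\theta>0$, the critical value of $b$ drops to $8(\alpha-1/2-\theta)_+$. With $\hat\gamma_\star$, the BC-SVM is consistent for every $b>0$, and indeed as soon as $m^2/d\to\infty$.

For equal traces, NYA recommended the linear kernel or a Gaussian kernel with $m/\gamma\to0$, and showed these choices to be equivalent under their conditions. In this example, those conditions require $m^2/d^{1+\alpha}\to\infty$. At weaker signals, two such choices can have minority error rates tending to $0$ and to $1$.

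## 6 Appendix A: Laplace kernel

Remark 5 of NYA leaves the analysis of the kernel $\exp(-\|x-x'\|_1/\gamma)$ open. We treat populations whose coordinates are independent and take values in $[0,1]$, with arbitrary distribution functions $F_{il}$.

Define $\psi(x)\in L^2[0,1]^d$ by $\psi(x)_l(t)=1\{x_l\le t\}$. Then $\|\psi(x)-\psi(x')\|^2=\|x-x'\|_1$, so the Laplace kernel is the Gaussian kernel of $\psi(x)$. In this appendix, $S_2$ and the quantities in (1) refer to $\psi(x)$. With $C_{il}(t,t')=F_{il}(t\wedge t')-F_{il}(t)F_{il}(t')$, we have

$$m=\sum_l\int(F_{1l}-F_{2l})^2,\qquad \tau_i=\sum_l\int F_{il}(1-F_{il}),\qquad T_{ij}=\sum_l\iint C_{il}C_{jl}.$$

**Proposition 1** *For these populations, assume $\liminf T_{12}/d>0$. Then (C-i) holds, $\lambda\asymp1$ and $T\asymp d$. With this model in place of (M-i), Theorem 2(i), Theorem 3 and Corollaries 1 and 2 hold for the Laplace kernel.*

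In particular, if $n_1(\log N)^5=o(d)$, the Laplace BC-SVM with $\hat\gamma_\star$ is consistent whenever $n_1m^2/d\to\infty$. The original data may have identical means and covariance matrices in the two classes. That the $L_1$ distance detects differences of marginal distributions is known from two-sample testing (Zhu and Shao 2021).

## 7 Appendix B: proofs

Constants $C$ do not depend on $d$. We pass to subsequences freely, since it suffices to prove each limit along a further subsequence of an arbitrary subsequence. We use three published results, in which $z$ is as in (M-i).

(F1) For every matrix $A$ and $x>0$, $P\{|z^{\mathrm T}Az-\operatorname{tr}A|>C(\|A\|_F\sqrt x+\|A\|x)\}\le2e^{-x}$ (Rudelson and Vershynin 2013).

(F2) If $A$ is symmetric with zero diagonal and $\|A\|/\|A\|_F\to0$, then $z^{\mathrm T}Az/(\sqrt2\|A\|_F)\Rightarrow N(0,1)$ (de Jong 1987, Theorem 5.2).

(F3) Let $X$ be a sum of independent centered variables $X_l$ with $|\mathbb EX_l^j|\le\frac12j!\beta^{j-2}\mathbb EX_l^2$ for all $j\ge3$. For each $x>0$, $X$ can be coupled with a centered normal variable $X'$ of the same variance so that $P(|X-X'|>x)\le Ce^{-x/(C\beta)}$ (Zaitsev 1987, Theorem 1.1, combined with the Strassen–Dudley theorem).

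### 7.1 Proofs of Lemma 1 and Theorem 1

Since $\hat p-q_i\in\mathcal P$, first-order optimality gives $r_i\ge0$. The vector $q$ sums to zero on each block, and $\|q\|_1\le4$. The vector $u$ is constant on each block and sums to zero. Hence (4) gives $q^{\mathrm T}Ku=q^{\mathrm T}Eu$, whose modulus is at most $8\rho$. Now (5) follows from

$$r_1+r_2+q^{\mathrm T}Kq=-q^{\mathrm T}Ku,\qquad D=\hat\Delta_*+2q^{\mathrm T}Ku+q^{\mathrm T}Kq.$$

Similarly, (6) follows from

$$\hat\Delta=\Delta+\bar E_1+\bar E_2-2u_1^{\mathrm T}Eu_2,\qquad \hat\eta_i/n_i=\eta_i/n_i+u_i^{\mathrm T}Eu_i-\bar E_i.$$

Using $D=\hat p^{\mathrm T}K(\hat p_2-\hat p_1)$ and $\hat p_i=u_i+(-1)^iq_i$ in (2) and (3), we obtain

$$\frac D2\hat y_{BC}(x_0)=\hat p^{\mathrm T}\{k_0-K(\pi_1\hat p_1+\pi_2\hat p_2)\}=\hat p^{\mathrm T}(k_0-Ku_\pi)+\pi_2r_2-\pi_1r_1 .$$

Moreover, $u^{\mathrm T}Ku_\pi=(u_2^{\mathrm T}Ku_2-u_1^{\mathrm T}Ku_1+\hat\delta)/2=(\bar K_2-\bar K_1)/2$. The vector $u_\pi$ is constant on each block and sums to one. Inserting (4) therefore gives

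$$u^{\mathrm T}(k_0-Ku_\pi)=(-1)^i\frac\Delta2+u^{\mathrm T}E_0+\frac{\bar E_1-\bar E_2}2,\qquad q^{\mathrm T}(k_0-Ku_\pi)=q^{\mathrm T}(E_0-Eu_\pi).$$

Adding these proves (7).

Under (B-i), $\rho<\Delta/20$ with probability tending to one. On this event, $D\ge\Delta-20\rho>0$ and $q^{\mathrm T}Kq\le\Delta$. Also $\hat\Delta>0$, so $\pi_i\in[0,1]$. By (5) and (7),

$$\big|D\hat y_{BC}(x_0)/2-(-1)^i\Delta/2\big|\le|\hat p^{\mathrm T}E_0|+13\rho.$$

Apply (B-ii) to the vector equal to $\hat p$ on this event and to $u$ elsewhere. The right side is then $o_P(\Delta)$, which proves Theorem 1. □

### 7.2 Proof of Theorem 2

Put $\varepsilon_a=x_a-\mu_{c(a)}$ and $M_{ab}=\varepsilon_a^{\mathrm T}\varepsilon_b-\tau_{c(a)}1\{a=b\}$ for $a,b\in I\cup\{0\}$. Define $M$ and $M_0$ in the same way as $E$ and $E_0$. Set

$$(\ell,B)=(\log N,\ \sqrt{T\ell}+\lambda\ell)\ \text{ under (M-i)},\qquad(\ell,B)=(\sqrt N,\ \sqrt{NT})\ \text{ under (M-ii)}.$$

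In both cases, $\ell>1$ and $B\ge\lambda\ell$. Put $\chi=\lambda\ell+B^2/\gamma$.

**Lemma 2** *Under either model,*

$$\max_{a,b}|M_{ab}|=O_P(B),\quad \max_a|(\mu_1-\mu_2)^{\mathrm T}\varepsilon_a|=O_P(\sqrt{m\lambda\ell}),\quad \rho(M)=O_P(\sqrt{T\ell/n_1}+\lambda\ell).$$

*Under (M-i), also $\|Mu_j\|_\infty=O_P(B/\sqrt{n_j})$, and for fixed unit vectors $v,v'$,*

$$P\Big\{\Big|\sum_{a,b}v_av'_bM_{ab}\Big|>C(\sqrt{Tx}+\lambda x)\Big\}\le2e^{-x}.\tag{16}$$

*Proof* Under both models, $\mathbb E\bar M_j^2=2T_{jj}/\{n_j(n_j-1)\}$.

Assume (M-i). The sum in (16) is a centered quadratic form in the stacked vectors $z_a$. Its matrix is $A=W_v^{\mathrm T}W_{v'}$, where $W_v$ is the block row $(v_a\Gamma_{c(a)})_a$. Since $W_vW_v^{\mathrm T}=\sum_av_a^2\Sigma_{c(a)}$, we have $\|A\|\le\lambda$ and $\|A\|_F^2\le T$. Thus (F1) gives (16). The bounds on $M$ follow by union bounds. The remaining bound holds because $(\mu_1-\mu_2)^{\mathrm T}\varepsilon_a$ is sub-Gaussian with parameter $C\sqrt{m\lambda}$.

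Assume (M-ii). Expanding moments gives $\mathbb EM_{aa}^2\le CT$ and $\|h^{\mathrm T}\varepsilon_a\|_{L^4}\le C\|h^{\mathrm T}\varepsilon_a\|_{L^2}$ for all $h$. The latter inequality passes to the independent sum $\zeta=\sum_{b\ne a}v_b\varepsilon_b$. Conditioning on $\zeta$ and using Minkowski's inequality, we get

$$\|\varepsilon_a^{\mathrm T}\zeta\|_{L^4}^2\le C\sum_l\|(\Sigma_{c(a)}^{1/2}\zeta)_l\|_{L^4}^2\le CT\|v\|^2 .$$

Markov's inequality and union bounds now give the claims. In $Mu_j$, the diagonal entries contribute only $\max_{a\in I_j}|M_{aa}|/n_j=O_P(\sqrt{T/n_j})$. □

Next we linearize the kernel, an idea that goes back to El Karoui (2010).

**Lemma 3** *Suppose $B=o(\gamma)$, and put $\omega=|\tau_1-\tau_2|$.*

*(a) If $\max(m,\omega)\le\gamma$, then (4) holds with $E_{ab}=M_{ab}+R_{ab}$, where $R_{\max}:=\max_{a,b}|R_{ab}|=O_P(\sqrt{\Delta\chi}+\chi)$.*

*(b) If $\max(m,\omega)>\gamma$, then $\Delta\ge\gamma e^{\omega/\gamma}/C$, and (4) holds with $f_a=0$ and $\max_{a,b}|E_{ab}|=o_P(\Delta)$.*

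*Proof* For the linear kernel, take $f_a=\mu_1^{\mathrm T}\varepsilon_a$ and use Lemma 2.

For the kernel (8), the diagonal entries equal $\kappa_{ii}+\eta_i$. For $a\ne b$ in classes $i$ and $j$, we have $k(x_a,x_b)=\kappa_{ij}e^{-2\xi_{ab}/\gamma}$, where

$$\xi_{ab}=(M_{aa}+M_{bb})/2-M_{ab}+(\mu_i-\mu_j)^{\mathrm T}(\varepsilon_a-\varepsilon_b).$$

In case (a), $\Delta\asymp m+\omega^2/\gamma$, so $|2\kappa_{ij}/\gamma-1|\le C\sqrt{\Delta/\gamma}\le C$. Also $\max|\xi_{ab}|=O_P(B+\sqrt{m\lambda\ell})=o_P(\gamma)$. Hence, uniformly and with probability tending to one,

$$k(x_a,x_b)=\kappa_{ij}-\xi_{ab}+O\big(|\xi_{ab}|\sqrt{\Delta/\gamma}+\xi_{ab}^2/\gamma\big).$$

Taking $f_a=-M_{aa}/2$ gives $R_{aa}=0$ and the stated bound on the other entries.

In case (b), the lower bound on $\Delta$ follows from (9). Within a class, $\max|\xi_{ab}|=o_P(\gamma)$ and $\kappa_{ii}=O(\Delta)$. Between classes, $2\max|\xi_{ab}|\le\epsilon(m+\gamma)$ with $\epsilon=o_P(1)$, so

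$$|E_{ab}|\le\gamma\epsilon\sup_{x\ge0}(1+x)e^{-x+\epsilon(1+x)}=o_P(\Delta).\qquad\square$$

Each of (10) and (11) implies $B=o(\gamma)$ and $\sqrt{T\ell/n_1}+\chi=o(\Delta)$. In case (b), Theorem 1 applies at once. In case (a), $R_{\max}=o_P(\Delta)$, and Lemma 2 gives (B-i).

To verify (B-ii), let $v=p-u$ be a function of the training sample. It has zero block sums, and $\eta_i\ge\tau_i$. Therefore

$$\mathbb E\{(v^{\mathrm T}M_0)^2\mid\text{training sample}\}\le\lambda\Big\|\sum_bv_b\varepsilon_b\Big\|^2\le\lambda\big(v^{\mathrm T}Kv+16R_{\max}\big).\tag{17}$$

If $v^{\mathrm T}Kv\le\Delta$, then $v^{\mathrm T}M_0=O_P(\sqrt{\lambda\Delta})=o_P(\Delta)$. Finally, $\mathbb E(u^{\mathrm T}M_0)^2\le2T/n_1=o(\Delta^2)$ and $|p^{\mathrm T}(E_0-M_0)|\le2R_{\max}$. Thus (B-ii) holds, and Theorem 1 applies. □

### 7.3 Proof of Theorem 3

Here $\ell=\log N$. Conditions (C-i) and (C-ii), together with $T\le C\lambda\tau_i$, give

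$$\sigma^2\asymp\nu_i^2\asymp T/n_1,\quad B\asymp\sqrt{T\ell}=o(\gamma),\quad \chi=o(\sigma/\sqrt\ell),\quad n_1\sigma/\tau_i=o(\ell^{-3/2}).\tag{18}$$

Also $\eta_1/\eta_2=(1-e^{-2\tau_1/\gamma})/(1-e^{-2\tau_2/\gamma})\asymp1$, where the ratio means $\tau_1/\tau_2$ if $\gamma=\infty$. Let $\bar\varepsilon_1$ be the mean of the $\varepsilon_a$ over $I_1$, and put $Z=u^{\mathrm T}M_0+(\bar M_1-\bar M_2)/2$.

**Lemma 4** *(a) If $x_0\in\Pi_i$, then $Z/\nu_i\Rightarrow N(0,1)$.*

*(b) On an extension of the probability space, there are independent standard normal variables $G_a$, $a\in I_2$, such that $\max_{a\in I_2}|\varepsilon_a^{\mathrm T}\bar\varepsilon_1-\sigma G_a|=o_P(\sigma)$.*

*Proof* (a) Write $Z=\sum_{a\ne b}J_{ab}\varepsilon_a^{\mathrm T}\varepsilon_b$, where $J$ is symmetric with zero diagonal and $\|J\|_F^2\le C/n_1$. Distinct unordered pairs contribute uncorrelated terms, so $\operatorname{Var}Z=\nu_i^2$. As a quadratic form in the $z_a$, $Z$ has zero diagonal and operator norm at most $\lambda\|J\|=o(\nu_i)$. Now apply (F2).

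(b) Put $w=\Gamma_2^{\mathrm T}\bar\varepsilon_1$. Then $\mathbb E\|w\|^2=\sigma^2$ and $\operatorname{Var}\|w\|^2\le C\lambda^2T/n_1^2$. Hence $\|w\|-\sigma=o_P(\sigma/\sqrt\ell)$. Each $w_l$ is sub-Gaussian relative to its standard deviation, and $\mathbb Ew_l^2\le\lambda^2/n_1$. Thus $\sum_l\mathbb Ew_l^6\le C\sigma^2\lambda^4/n_1^2$, and

$$\|w\|_\infty=O_P\{\sigma(\lambda^2/T)^{1/3}\}=o_P(\sigma/\ell).$$

Given the first sample, the variables $\varepsilon_a^{\mathrm T}\bar\varepsilon_1=w^{\mathrm T}z_a$, $a\in I_2$, are independent. Each satisfies the hypothesis of (F3) with $\beta=C\|w\|_\infty$. Choose a deterministic $x=o(\sigma)$ with $\beta\ell=o_P(x)$, and couple these variables independently with $\|w\|G_a$. A union bound and $\max|G_a|=O_P(\sqrt\ell)$ finish the proof. □

**Lemma 5** *Suppose $\liminf s>0$. Let $g_a=\sigma G_a$ on $I_2$ and $g_a=0$ on $I_1$. Let $v^*$ minimize $\eta_2\|v\|^2/2-g^{\mathrm T}v$ subject to $u_2+v$ being a probability vector on $I_2$. Then*

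$$\eta_2\|v^*\|^2=O_P(\sigma),\qquad g^{\mathrm T}v^*-\eta_2\|v^*\|^2=\sigma H(s)+o_P(\sigma).$$

*Proof* Put $\hat\Psi(t)=n_2^{-1}\sum_a(G_a-t)_+$. By the optimality conditions, $p^*=u_2+v^*$ has entries $\sigma(G_a-\hat t)_+/\eta_2$, where $s\hat\Psi(\hat t)=1$.

For fixed $y>0$, let $t_y=\Psi^{-1}(y/s)$, which is bounded below. On any half-line $[t_0,\infty)$, we have $\mathbb E(G-t)_+^2\le C\Psi(t)$ and $-(\log\Psi)'(t)\ge1/C$. By the first inequality, $s\hat\Psi(t_y)$ has mean $y$ and variance at most $Cys/n_2=Cy\sigma/\eta_2\to0$. Hence, for each $\epsilon\in(0,1/2)$, we have $t_{1+\epsilon}<\hat t<t_{1-\epsilon}$ with probability tending to one. By the second inequality, this interval has length at most $C\epsilon$. Thus $\hat t=t_1+o_P(1)$.

On the event $\hat t>t_2$,

$$\eta_2\|v^*\|^2\le\eta_2\|p^*\|^2\le\frac{\sigma^2}{\eta_2}\sum_a(G_a-t_2)_+^2,$$

and the right side has mean $O(\sigma)$. Finally, with $\bar G$ the mean of the $G_a$,

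$$g^{\mathrm T}v^*-\eta_2\|v^*\|^2=\sum_ap_a^*(\sigma G_a-\eta_2p_a^*)-\sigma\bar G+\frac{\eta_2}{n_2}=\sigma(\hat t-\bar G+1/s).$$

Since $n_2=s\eta_2/\sigma\to\infty$, we have $\bar G=o_P(1)$. □

We turn to the theorem. If $\Delta/(\sigma\sqrt\ell)\to\infty$, then (18) implies (10), so $e(i)\to0$. The right sides of (13) also tend to zero, because $s=O(N)$ and hence $H(s)=O(\sqrt\ell)$.

We may therefore assume $\Delta=O(\sigma\sqrt\ell)$. Then $\Delta=o(\gamma)$, so case (a) of Lemma 3 applies. By (18),

$$R_{\max}=o_P(\sigma),\qquad \rho=O_P(\sigma\sqrt\ell),\qquad \sigma\sqrt\ell=o\{\eta_1/(n_1\ell)\}.$$

By (5) and (6), $\hat\Delta_*\asymp\eta_1/n_1$ and $D>0$ with probability tending to one, and

$$\pi_1=\frac{\hat\Delta/2+\hat\eta_2/n_2}{\hat\Delta_*}=O_P(n_1/n_2)+o_P(1/\ell).\tag{19}$$

Put $Q(v)=\sum_a\eta_{c(a)}v_a^2$. In Steps 1 and 2, the factors $o_P(1)$ are uniform over vectors of $\ell_1$-norm at most $4$.

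*Step 1: the quadratic part.* We claim that

$$|v^{\mathrm T}Ev'|\le o_P(1)\{Q(v)+Q(v')+\sigma\}.\tag{20}$$

Since $R_{\max}=o_P(\sigma)$, it suffices to treat $M$. Let $h=\lceil\tau_2/\sigma\rceil$, which tends to infinity. There are at most $N^h$ supports of size $\min(h,N)$, and the unit sphere on each has a $1/4$-net of at most $9^h$ points. Apply (16) with $x=Ch\ell$ to all pairs of net points. With probability tending to one, all unit vectors $v,v'$ having at most $h$ nonzero entries satisfy

$$|v^{\mathrm T}Mv'|\le C(\sqrt{Th\ell}+\lambda h\ell)\le C\tau_2\{(\lambda\ell/\sigma)^{1/2}+\lambda\ell/\sigma\}=o(\tau_2).$$

For a general $v$, sort its entries by modulus and cut them into blocks of length $h$, as in Candès et al. (2006). Each block after the first has Euclidean norm at most $h^{-1/2}$ times the $\ell_1$-norm of its predecessor. The norms of the blocks therefore sum to at most $\|v\|+4/\sqrt h$. Since $\tau_2\|v\|^2\le CQ(v)$ and $\tau_2/h\le\sigma$, (20) follows.

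*Step 2: the linear part.* We may assume that either $s\to0$ or $\liminf s>0$. Put $g=0$ in the first case, and take $g$ as in Lemma 5 in the second. We claim that

$$|v^{\mathrm T}(Eu+g)|+|v^{\mathrm T}Eu_\pi|\le o_P(1)\{Q(v)+\sigma\}.\tag{21}$$

By (16), $\mathbb E(Mu_j)_a^2\le C\sigma^2$. For the restriction $v_i$ of $v$ to $I_i$, the Cauchy–Schwarz inequality then gives

$$|v_i^{\mathrm T}Mu_j|\le O_P\{(n_i\sigma/\eta_i)^{1/2}\}\{\sigma Q(v)\}^{1/2}.$$

The first factor is $o_P(1)$ for $i=1$ by (18). If $s\to0$, it is also $o_P(1)$ for $i=2$, and (21) follows because $\pi_1,\pi_2=O_P(1)$.

Suppose $\liminf s>0$. Then $n_1/n_2=n_1\sigma/(s\eta_2)=o(\ell^{-3/2})$. Lemma 2 gives $\|Eu_2\|_\infty=o_P(\sigma)$, and (19) gives $\pi_1=o_P(1/\ell)$. Hence $\|Eu_\pi\|_\infty=o_P(\sigma)$. By Lemma 4(b), uniformly in $a\in I_2$,

$$-(Eu)_a=\varepsilon_a^{\mathrm T}\bar\varepsilon_1+o_P(\sigma)=g_a+o_P(\sigma).$$

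Together with the bound for $i=1$, this proves (21).

*Step 3: the solution of the SVM.* Put $F(v)=Q(v)/2-g^{\mathrm T}v$. For $p=u+v\in\mathcal P$, (4), (20) and (21) give

$$\tfrac12(p^{\mathrm T}Kp-\hat\Delta_*)=v^{\mathrm T}Eu+\tfrac12Q(v)+\tfrac12v^{\mathrm T}Ev=F(v)+o_P(1)\{Q(v)+\sigma\}.$$

Let $q^*=q_1^*+q_2^*$ minimize $F$ over $\mathcal P-u$. This problem separates over the two blocks. We have $q_1^*=0$, while $q_2^*=0$ if $s\to0$ and $q_2^*=v^*$ otherwise. In both cases, $Q(q^*)=O_P(\sigma)$.

By strong convexity, $F(q_i)-F(q_i^*)\ge Q(q_i-q_i^*)/2$ for each $i$. The optimality of $\hat p$ therefore yields

$$\tfrac12Q(q-q^*)\le F(q)-F(q^*)\le o_P(1)\{Q(q)+Q(q^*)+\sigma\}.$$

Using $Q(q)\le2Q(q-q^*)+2Q(q^*)$, we obtain $Q(q-q^*)=o_P(\sigma)$ and $Q(q)=O_P(\sigma)$. It follows that, for each $i$, both $F(q_i)-F(q_i^*)$ and $Q(q_i)-Q(q_i^*)$ are $o_P(\sigma)$. Consequently,

$$\begin{aligned}r_i&=-q_i^{\mathrm T}Eu-Q(q_i)-q_i^{\mathrm T}Eq\\&=-F(q_i)-Q(q_i)/2+o_P(\sigma)=g^{\mathrm T}q_i^*-Q(q_i^*)+o_P(\sigma).\end{aligned}$$

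By Lemma 5 and $H(0+)=0$, we have $r_1=o_P(\sigma)$ and $r_2=\sigma H(s)+o_P(\sigma)$ in both cases. Also $\pi_1H(s)=o_P(1)$ in both cases. Thus

$$\pi_2r_2-\pi_1r_1=\sigma H(s)+o_P(\sigma).$$

*Step 4: the new observation.* By (21), $q^{\mathrm T}Eu_\pi=o_P(\sigma)$. By (20), $q^{\mathrm T}Kq=O_P(\sigma)$, so (17) gives $q^{\mathrm T}M_0=O_P(\sqrt{\lambda\sigma})=o_P(\sigma)$. The identity (7) becomes

$$\frac D2\hat y_{BC}(x_0)=(-1)^i\frac\Delta2+\sigma H(s)+Z+o_P(\sigma).$$

Convergence of distribution functions to $\Phi$ is uniform, so Lemma 4(a) gives (13). □

### 7.4 Proofs of Corollaries 1 and 2

Corollary 1 follows from (13), since $\nu_i\asymp\sigma$, $H\ge0$, and $H(s)-(2\log_+s)^{1/2}$ is bounded.

For Corollary 2, both sides of (15) tend to zero if $\Delta/(\sigma\sqrt\ell)\to\infty$. If $\Delta=O(\sigma\sqrt\ell)$, then eventually $|\tau_1-\tau_2|\le\gamma$, as in Sect. 7.3. For $\gamma\le\gamma_\star$,

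$$\eta_2=\frac\gamma2e^{(\tau_1-\tau_2)/\gamma}(e^{2\tau_2/\gamma}-1)\ge\frac{\gamma n_2}{2en_1}.$$

Hence $s\le2e\sqrt{n_1T}/\gamma\to0$, and (15) follows from (13). Since $\Delta\ge\min(m,\gamma)/2$ and $\gamma/\sigma\to\infty$, the condition $n_1m^2/T\to\infty$ implies consistency.

For the estimated scale, note that

$$\operatorname{tr}S_2-\tau_2=n_2^{-1}\sum_{a\in I_2}M_{aa}-\bar M_2=O_P(\sqrt T),\qquad \sqrt T/\tau_2\le C\lambda/\sqrt T=o(1/\ell).$$

Thus $\hat\gamma_\star/\gamma_\star=1+o_P(1/\ell)$. By (9), near $\gamma_\star$ we have $|\gamma\,\partial_\gamma\Delta|\le C\ell\Delta$ and $|\gamma\,\partial_\gamma\eta_i|\le C\ell\eta_i$. Replacing $\gamma_\star$ by $\hat\gamma_\star$ therefore changes $\Delta$ and $\eta_i$ by factors $1+o_P(1)$.

Lemma 1 and the expansions in Lemma 3 hold sample by sample, with constants free of $\gamma$. The probabilistic estimates for $M$, $Z$ and $(\mu_1-\mu_2)^{\mathrm T}\varepsilon_a$ do not involve $\gamma$. Inequality (17) remains valid because $\hat\gamma_\star$ is a function of the training sample. Hence the proof of Theorem 2, and the case $s\to0$ of the proof of Theorem 3, apply with $\hat\gamma_\star$ and give (15). □

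### 7.5 Proof of Proposition 1

We have $\lambda\le1$, $\tau_i\le d$ and $T_{12}\le\lambda\min_i\tau_i$. Hence $\lambda\asymp1$ and $\tau_i\asymp T\asymp T_{12}\asymp d$. The preceding proofs are valid in a Hilbert space, and they use (M-i) only through Lemmas 2 and 4. We verify these two lemmas.

Write $\varepsilon_a=(\varepsilon_{al})_l$, where the $\varepsilon_{al}\in L^2[0,1]$ are independent, centered and pointwise bounded by $1$. Hoeffding's inequality at each point of $[0,1]$, followed by Jensen's inequality, gives

$$\mathbb E\exp\Big(\Big\|\sum_av_a\varepsilon_{al}\Big\|^2\Big/C\Big)\le2\quad\text{for every unit vector }v.\tag{22}$$

The sum in (16) thus consists of $d$ independent centered terms with bounded subexponential norms, and Bernstein's inequality proves (16). The $l$th term of $\langle\mu_1-\mu_2,\varepsilon_a\rangle$ is bounded by $\|F_{1l}-F_{2l}\|$, so Hoeffding's inequality completes Lemma 2.

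Next, $Z$ is a sum of $d$ independent centered terms $Z_l$ with $|Z_l|\le C(\|\bar\varepsilon_{1l}\|+\|\bar\varepsilon_{2l}\|+1/n_1)$, where $\bar\varepsilon_{il}$ is the mean of $\varepsilon_{al}$ over $I_i$. By (22), $\mathbb EZ_l^4\le C/n_1^2$. Since $\nu_i^2\asymp d/n_1$, Lyapunov's theorem gives Lemma 4(a).

Finally, let $a\in I_2$ and condition on the first sample. Then $\langle\varepsilon_a,\bar\varepsilon_1\rangle$ is a sum of independent centered terms, each bounded by

$$\beta=\max_l\|\bar\varepsilon_{1l}\|=O_P(d^{1/6}/\sqrt{n_1})=o_P(\sigma/\ell),$$

where we used the sixth moments supplied by (22), and (C-ii). Its conditional variance is a sum of $d$ independent terms, with total mean $\sigma^2$ and total variance $O(d/n_1^2)$. The conditional standard deviation is therefore $\sigma+o_P(\sigma/\sqrt\ell)$. Applying (F3) as before gives Lemma 4(b). □
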